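# Necessary and Sufficient Conditions for Sub-linear Regret in Unknown Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimiser without a known search space must enter regions where the objective may be arbitrarily bad. We determine for which classes of objectives on $\mathbb R^d$ it can still have sub-linear cumulative regret. For expected regret under Gaussian noise, we give a necessary and sufficient condition that applies to every class. When the condition fails, no algorithm that can reach the optimum obeys any bound on expected regret, however large. Under two mild assumptions the condition reduces to a common growth bound, and a fixed expansion schedule then matches the rates available in a known box, without even a logarithmic loss. We also give an exact condition for high-probability and almost-sure guarantees. The two theories differ: concave objectives admit sub-linear regret almost surely, but not in expectation.

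## 1 Introduction

Bayesian optimisation (BO) normally runs inside a box chosen by the user. If the box misses the optimum, more data will not help, so it is natural to let the box grow. Tran-The et al. [13] grow it along a hyperharmonic series and give sub-linear regret bounds for the resulting algorithm, HuBO.

Their analysis assumes that the objective is a stationary Gaussian process with a finite maximiser. For squared exponential and Matérn kernels these assumptions conflict, because the sample paths on $\mathbb R^d$ are almost surely unbounded above. Stationarity also hides the main risk of leaving the box. Many objectives deteriorate without bound far from the optimum, including the Beale and Levy functions on which HuBO is tested. One evaluation in new territory can then cost more than all earlier ones together. Yet an algorithm that stops expanding may miss the optimum.

What, then, must be known about the objective for sub-linear regret to be possible without a search space? We answer this for arbitrary classes and arbitrary algorithms.

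- **Expected regret.** Sub-linear expected regret is possible exactly when one random sequence of points, drawn without any data, satisfies an integrability condition and can come near every optimum. Otherwise every regret bound fails (Theorem 1).
- **Rates.** Under mild assumptions, this is equivalent to a common growth bound. Given such a bound, an unknown search space costs nothing in rate (Theorem 2).
- **High-probability regret.** Every algorithm can be replaced, with no loss in its probability of sub-linear regret, by one that visits a new point only after bounding its value under a nested sequence of models (Theorem 3). No algorithm succeeds on all smooth objectives (Theorem 4).
- **A sharp threshold.** For objectives with $\|\nabla^2f\|\le C(1+|\nabla f|)^\rho$, sub-linear expected regret is possible if and only if $\rho\le1$. Almost-sure sub-linear regret is possible for every $\rho$.

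## 2 Related Work

Methods for unknown search spaces either regularise the acquisition function [11] or expand the domain, by a schedule [11, 13] or from the data [5]. Their guarantees, where available, concern particular algorithms under stationary models. Wüthrich et al. [15] study Gaussian process optimisation on large fixed domains. Rajaraman and Han [10] prove lower bounds for convex bandits with unrestricted queries, using objectives of linear growth. These works do not ask which classes admit sub-linear regret.

The closest characterisations concern bounded rewards. Bubeck et al. [3] show that sub-linear regret for all continuous $[0,1]$-valued objectives is possible exactly on separable metric spaces. Hanneke and Wang [6] characterise uniform learnability of bounded classes by the existence of distributions that put mass on every near-optimal set. As they do, we extract a distribution by running an algorithm on artificial rewards. With bounded rewards, sparse exploration is always affordable. Deciding when it is affordable is the new issue here.

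We borrow three other ideas. Algorithm 2 uses an optimistic index from bandit model selection [1, 4], a subject developed in [2]. Algorithm 3 grows a certified set, as SafeOpt does [12]. The converse in Theorem 3 uses Wilson's layered multishift coupling [14].

## 3 Preliminaries

An *objective* is a continuous function $f:\mathbb R^d\to\mathbb R$ with $f^*=\sup f<\infty$. We write $|x|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ about the origin.

An algorithm chooses $x_t\in\mathbb R^d$ as a measurable function of a random seed and its past observations. It then sees $y_t=f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known. We write $\mathbb P_f$ and $\mathbb E_f$ for probability and expectation when the objective is $f$.

**Cumulative regret.** Let
$$R_T=\sum_{t\le T}\big(f^*-f(x_t)\big).$$
The algorithm knows a class $\mathcal F$ that contains $f$. Guarantees must hold for each $f\in\mathcal F$. Their constants may depend on $f$, since the optimum may be arbitrarily far away.

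**Reachability.** An algorithm has *reachability* on $\mathcal F$ if
$$\mathbb P_f\big(\sup_t f(x_t)>f^*-\varepsilon\big)>0\qquad\text{for all }f\in\mathcal F,\ \varepsilon>0 .$$
Every usual notion of convergence implies this.

## 4 Problem Setup and Scout Algorithm

We first ask when some algorithm has $\mathbb E_fR_T=o(T)$ for all $f\in\mathcal F$. Let $X=(X_1,\dots,X_N)$ be a random sequence of points, with $1\le N<\infty$, whose law does not depend on $f$. Define its cost by
$$\Gamma_f(X)=\sum_{j=1}^N|f(X_j)|\,\exp\Big(-\sum_{i<j}f(X_i)^2\Big).$$
We call $X$ a **scout** for $\mathcal F$ if every $f\in\mathcal F$ satisfies

- **(S1)** $\mathbb E\,\Gamma_f(X)<\infty$;
- **(S2)** $\mathbb P\big(\max_jf(X_j)>f^*-\varepsilon\big)>0$ for all $\varepsilon>0$.

An extreme value early in the sequence warns the optimiser to turn back. The exponential factor represents the chance that noise hides all such warnings.

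**Algorithm 1 (Scout).** Put $n_k=\lceil4\sigma^2k^5\rceil$ and $b_k=k^2n_ke^{2k^3}$. Episode $k=1,2,\dots$ lasts $\lceil k(b_1+\dots+b_{k+1})\rceil$ rounds.

1. Draw $k$ independent copies of $X$.
2. Visit the first $\min(N,k)$ points of each copy in order, evaluating each point $n_k$ times. Abandon a copy as soon as an average exceeds $k$ in absolute value.
3. Spend the rest of the episode at the visited point with the highest average.

### 4.1 Convergence Analysis of Scout Algorithm

The proofs of all our results are in the Supplementary Material.

**Theorem 1 (Expected regret).** For every class $\mathcal F$ of objectives, the following are equivalent.

(a) Some algorithm has $\mathbb E_fR_T=o(T)$ for every $f\in\mathcal F$.

(b) There are an algorithm with reachability and a sequence $\varphi(T)\ge1$, of arbitrary growth, such that $\mathbb E_fR_T=O(\varphi(T))$ for every $f\in\mathcal F$.

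(c) $\mathcal F$ has a scout.

Under (c), Algorithm 1 achieves (a).

**Sub-linear regret.** Condition (c) involves no feedback, no horizon and no noise level. By (b), even a doubly exponential bound can be improved to a sub-linear one. The proof uses only measurability of $f$, so the theorem holds for Gaussian bandits on any measurable action space.

## 5 Envelope Algorithm with a Fixed Expansion Schedule

A nondecreasing function $G:[0,\infty)\to[1,\infty)$ is an **envelope** for $\mathcal F$ if
$$\sup_x\frac{|f(x)|}{G(|x|)}<\infty\qquad\text{for each }f\in\mathcal F .$$
For example, $e^r$ is an envelope for all bounded, Lipschitz and polynomial objectives at once. We compare envelopes with scouts under two assumptions.

- **(U) The optimum can be anywhere.** For every open ball $B$, some $f\in\mathcal F$ has $\sup_{x\notin B}f(x)<f^*$.
- **(W) Valleys can be widened.** For every $f\in\mathcal F$ there are $g\in\mathcal F$ and $C$ such that $|f(y)|\le C(1+|g(x)|)$ whenever $|x-y|\le1$.

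Assumption (W) holds, for instance, if $\mathcal F$ is closed under $f\mapsto\min_{|u|\le1}f(\cdot+u)$.

Let $A_1,A_2,\dots$ be any algorithms such that $A_n$ queries only in a bounded set $\mathcal X_n$. They might be one BO method run with different boxes and hyperparameters. Define the regret against $\mathcal X_n$ by
$$R^n_T=\sum_{t\le T}\Big(\sup_{\mathcal X_n}f-f(x_t)\Big).$$
It equals $R_T$ when $\mathcal X_n$ contains a maximiser.

A positive function $\varphi$ on $(0,\infty)$ is a *regular rate* if $\varphi(t)/\sqrt t$ is nondecreasing and $\varphi(t)/t^a$ is nonincreasing for some $a<1$. This includes $t^p\log^c(c_0+t)$ for $\frac12\le p<1$, $c\ge0$ and $c_0$ large.

**Algorithm 2 (Envelope).** Put $G_n=\sup_{x\in\mathcal X_n}G(|x|)$. Run epochs of lengths $H=1,2,4,\dots$.

1. Let $N_H$ be the largest $N$ with $G_1+\dots+G_N\le G_1+H^{1/4}$.
2. Start three fresh independent copies of each $A_n$ with $n\le N_H$.
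3. A copy of $A_n$ with $t$ observations summing to $S$ has index $(S+\varphi(H)/n^2)/t$, or $+\infty$ if $t=0$. In each round, a copy of largest index makes its next query.

The search space $\mathcal X_1\cup\dots\cup\mathcal X_{N_H}$ is fixed before any data are seen.

### 5.1 Convergence Analysis of Envelope Algorithm

**Theorem 2 (Dichotomy).**

(i) Suppose $\mathcal F$ has an envelope and $\varphi$ is a regular rate. For every $f\in\mathcal F$ and every $n$, if $A_n$ run alone has $\mathbb E_fR_T^n=O(\varphi(T))$, then Algorithm 2 has $\mathbb E_fR^n_T\le O(\varphi(T))$.

(ii) Suppose $\mathcal F$ satisfies (U) and (W) and has no envelope. Take any algorithm with reachability, any sequence $\varphi(T)\ge1$, and any concave increasing bijection $\Psi$ of $[0,\infty)$. Then some $f\in\mathcal F$ has
$$\limsup_{T\to\infty}\frac{\mathbb E_f\Psi(R_T)}{\varphi(T)}=\infty .$$

**Sub-linear regret.** For each rational point, include in the list the algorithm that always queries that point. Part (i) then gives $\mathbb E_fR_T=o(T)$ on all of $\mathcal F$. Under (U) and (W), sub-linear expected regret is therefore possible if and only if an envelope exists, and a fixed schedule attains it. Without an envelope, even $\mathbb E_f\log(1+R_T)$ obeys no bound.

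## 6 Sieve Algorithm for High-Probability Regret

The guarantees in [13] hold with probability $1-\delta$. Such a guarantee tolerates a rare misreading of the data, so the data can be used to decide where it is safe to go.

A **sieve** consists of points $z_1,z_2,\dots\in\mathbb R^d$ and closed sets $K_1\subseteq K_2\subseteq\cdots$ in the product space $\mathbb R^{\mathbb N}$. Each $K_m$ is a model for the vector of values $v(f)=(f(z_i))_{i\ge1}$.

Given $f$, an index $m$ is *foreseeable from* $S\subseteq\mathbb N$ if every sequence in $K_m$ that converges to $v(f)$ in each coordinate of $S$ has bounded $m$-th coordinate. Let $S_0=\emptyset$, let $S_{j+1}$ be the set of indices foreseeable from $S_j$, and put $S(f)=\bigcup_jS_j$. The sieve **covers** $f$ if
$$v(f)\in\bigcup_mK_m\qquad\text{and}\qquad\sup_{m\in S(f)}f(z_m)=f^*.$$
In a *random sieve*, the $z_m$ are random points, and $\{K_m\cap O\ne\emptyset\}$ is an event for each open set $O$. Its law does not depend on $f$.

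A *certificate for* $m$ consists of a finite set $A\subset\mathbb N$, open intervals $(I_i)_{i\in A}$ with rational endpoints, and an integer $M\ge0$. It is *valid* if every $u\in K_m$ with $u_i\in I_i$ for all $i\in A$ has $|u_m|\le M$.

**Algorithm 3 (Sieve).** Draw the sieve. List all certificates so that each appears infinitely often. Admit the index $1$, with forecast $M_1=0$. In episode $k=1,2,\dots$:

1. Evaluate each admitted point $n_k$ times. Put a confidence interval of half-width $1/k$ around each average.
2. Take the $k$-th certificate, say for $m$. Suppose it is valid, each $i\in A$ is admitted and has its confidence interval inside $I_i$, and $m$ is not yet admitted. Then admit $m$, with forecast $M_m=M$.
3. Query the point with the highest average in step 1 for $k(c_1+\dots+c_{k+1})$ rounds. Here $c_j=n_j\sum_m(1+M_m)$, summed over the indices admitted before episode $j$.

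### 6.1 Convergence Analysis of Sieve Algorithm

**Theorem 3 (High-probability regret).**

(i) For every random sieve, Algorithm 3 satisfies $\mathbb P_f(R_T=o(T))\ge\mathbb P(\text{the sieve covers }f)$ for every objective $f$.

(ii) For every algorithm there is a random sieve with $\mathbb P(\text{the sieve covers }f)\ge\mathbb P_f(R_T=o(T))$ for every objective $f$.

**Sub-linear regret.** Fix $\delta\in[0,1)$. Sub-linear regret with probability at least $1-\delta$ is thus possible on $\mathcal F$ exactly when some random sieve covers each $f\in\mathcal F$ with probability at least $1-\delta$. Smoothness and a finite maximiser do not suffice for an almost-sure guarantee.

**Theorem 4 (No universal algorithm).** Suppose an algorithm has $\sup_tf(x_t)=f^*$ almost surely for every smooth, compactly supported $f$. Then for every sequence $\varphi(T)\ge1$ there is a smooth concave $f$, attaining its maximum, on which $\limsup_TR_T/\varphi(T)=\infty$ almost surely.

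## 7 Discussion

**On the rate of expansion.** HuBO grows its box like $t^{1+\alpha}$ for $-1<\alpha<0$, or like $\log t$. Theorem 2 ties the schedule to the growth of the objective instead. Every prior on objectives supplies a suitable envelope: choose $G$ so that $\max_{B_{n+1}}|f|>G(n)$ has prior probability at most $2^{-n}$, and apply Borel–Cantelli. Each prior therefore has a schedule that works for almost every $f$. By Theorem 4, no algorithm works for all priors.

**On the exponential factor.** A scout with $N=1$ is a distribution that integrates every $f\in\mathcal F$ and charges every near-optimal set. This simpler condition is not necessary. Section G gives a class that satisfies (U) and has a scout with $N=2$, but none with $N=1$. That class has no envelope, so (W) cannot be dropped from Theorem 2(ii).

**On limitations.** All bounds hold for a fixed objective as $T\to\infty$. Algorithms 1 and 3 establish what is possible and are not meant as practical methods. The negative results in expectation use the unbounded support of the noise.

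## 8 Examples

### 8.1 Matérn Smoothness

On $[0,1]^d$, the reproducing kernel Hilbert space of the Matérn-$\nu$ kernel is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm. Given a bound on that norm, expected regret
$$O\big(T^{(\nu+d)/(2\nu+d)}\log^cT\big)\tag{1}$$
is attainable for some $c=c(\nu,d)$ [8, 9]. Apply the doubling trick to such an algorithm. List its rescaled versions for all cubes $[-m,m]^d$, $m\in\mathbb N$, and all integer norm bounds. Theorem 2(i) then gives the following.

**Corollary 1.** Fix any envelope $G$. A single algorithm attains (1), with the same $c$, on every objective that has envelope $G$, attains its maximum, and lies locally in $H^{\nu+d/2}$.

The algorithm needs neither a search space nor a norm bound, and the objective may be unbounded below.

### 8.2 Concavity and Generalised Smoothness

For $\rho\ge0$, let $\mathcal F_\rho$ consist of the $C^2$ objectives with $\|\nabla^2f\|\le C(1+|\nabla f|)^\rho$ for some $C$ [7]. The case $\rho=1$ is $(L_0,L_1)$-smoothness [16].

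**Corollary 2.** Among objectives that attain their maximum, sub-linear regret is possible as follows.

| Class | In expectation | Almost surely |
|---|---|---|
| Any class with an envelope | yes | yes |
| $\mathcal F_\rho$ with $\rho\le1$ | yes | yes |
| $\mathcal F_\rho$ with $\rho>1$ | no | yes |
| Concave | no | yes |
| Concave or bounded | no | no |
| Infinitely differentiable | no | no |

## 9 Conclusion

We have given exact conditions for sub-linear regret without a search space. For expected regret, under (U) and (W), a growth bound is all one needs to know, and nothing less will do. For almost-sure regret, expansion driven by the data succeeds on classes that have no growth bound.

# Supplementary Material

Section A collects three lemmas. Sections B–E prove the theorems, Section F proves Corollary 2, and Section G gives the example from Section 7.

## A Auxiliary Results

Let $\Psi$ be a concave increasing bijection of $[0,\infty)$. Such a function is subadditive. Put
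$$\Gamma^\Psi_f(X)=\sum_{j\le N}\Psi(|f(X_j)|)\exp\Big(-\sum_{i<j}f(X_i)^2\Big).$$

**Lemma 1.** Suppose an algorithm has reachability on $\mathcal F$, and $\mathbb E_f\Psi(R_T)=O(\varphi(T))$ for every $f\in\mathcal F$, where $\varphi\ge1$. Then there is a random finite sequence $X$ such that every $f\in\mathcal F$ satisfies (S2) and $\mathbb E\,\Gamma_f^\Psi(X)<\infty$.

*Proof.* Let $\mathbb Q$ be the law of the run in which the observations are replaced by independent $\mathcal N(0,\sigma^2/2)$ variables. Since $(y-u)^2\le2y^2+2u^2$, the $\mathcal N(u,\sigma^2)$ density is at least $2^{-1/2}e^{-u^2/\sigma^2}$ times the $\mathcal N(0,\sigma^2/2)$ density. The point $x_t$ is a function of the seed and $y_1,\dots,y_{t-1}$. Hence, for $t\le T$,
$$\mathbb E_{\mathbb Q}\Big[\Psi(|f(x_t)|)\,e^{-\sigma^{-2}\sum_{s<t}f(x_s)^2}\Big]\le2^{T/2}\,\mathbb E_f\Psi(|f(x_t)|)\le2^{T/2}\big(\Psi(|f^*|)+\mathbb E_f\Psi(R_T)\big).$$
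As $R_T$ is nondecreasing, the right side is finite for every $T$. It is therefore at most $C_f2^{T/2}\varphi(T)$ for all $T$.

Choose probabilities $p_T>0$ with $\sum_Tp_T\,T\,2^{T/2}\varphi(T)<\infty$. Draw $T$ with these probabilities and run the algorithm under $\mathbb Q$. Let $X$ list $x_1,\dots,x_T$ in order, repeating each point $q=\lceil\sigma^{-2}\rceil$ times. Every copy of $x_t$ is preceded by $q$ copies of each earlier query, so
$$\mathbb E\,\Gamma_f^\Psi(X)\le qC_f\sum_Tp_T\,T\,2^{T/2}\varphi(T)<\infty .$$

By reachability, $\mathbb P_f(f(x_t)>f^*-\varepsilon)>0$ for some $t$. The laws $\mathbb P_f$ and $\mathbb Q$ are equivalent on every finite horizon, which gives (S2). ∎

**Lemma 2.** If $\mathcal F$ satisfies (U) and (W), and $X$ is as in the conclusion of Lemma 1, then $\mathcal F$ has an envelope.

*Proof.* Fix an open ball $B$ and $c>0$. By (U) and (S2), there is $j$ with $p=\mathbb P(N\ge j,\ X_j\in B)>0$. Define recursively
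$$L_i=\Psi^{-1}\Big(\frac{2c}{p}\exp\sum_{l<i}L_l^2\Big),\qquad L(B,c)=L_j .$$

Let $g\in\mathcal F$ have $\mathbb E\,\Gamma_g^\Psi(X)\le c$. By Markov's inequality, the event $\Gamma_g^\Psi(X)\le2c/p$ has probability at least $1-p/2$. It therefore meets the event $\{N\ge j,\ X_j\in B\}$. On their intersection, induction on $i$ gives $|g(X_i)|\le L_i$ for $i\le j$. Thus $|g|\le L(B,c)$ somewhere in $B$.

For each integer $n\ge1$, cover $B_n$ by finitely many open balls $B$ of diameter one. Let $\Lambda_n$ be the largest of their values $L(B,n)$. Given $f\in\mathcal F$, take $g$ and $C$ from (W). For all $n\ge\mathbb E\,\Gamma_g^\Psi(X)$ we obtain $|f|\le C(1+\Lambda_n)$ on $B_n$. Hence $G(r)=1+\max_{n\le r+1}\Lambda_n$ is an envelope. ∎

**Lemma 3.** An index $m$ is foreseeable from $S$ if and only if it has a valid certificate with $A\subseteq S$ and $f(z_i)\in I_i$ for all $i\in A$.

*Proof.* Suppose such a certificate exists. A sequence in $K_m$ that converges to $v(f)$ on $S$ eventually lies in the intervals, and from then on its $m$-th coordinate is bounded by $M$.

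Suppose none exists. For each $k$, take $A=S\cap[1,k]$, rational intervals of length less than $1/k$ around the values $f(z_i)$, and $M=k$. This certificate is invalid, so some $u^k\in K_m$ lies in the intervals and has $|u^k_m|>k$. The sequence $(u^k)$ shows that $m$ is not foreseeable. ∎

We record two consequences. Every index foreseeable from $S(f)$ belongs to $S(f)$, because the $S_j$ increase and $A$ is finite. Also, if $K_m$ is given as the closure of a set, it suffices to test sequences from that set, because taking the closure does not change which certificates are valid.

## B Proof of Theorem 1

**(a) implies (b).** If reachability fails for some $f$ and $\varepsilon$, then $R_T\ge\varepsilon T$ almost surely. So an algorithm as in (a) satisfies (b) with $\varphi(T)=T$.

**(b) implies (c).** Apply Lemma 1 with $\Psi(u)=u$.

**(c) implies (a).** Fix $f\in\mathcal F$ and consider episode $k$ of Algorithm 1. Generate in advance the errors of the at most $k^2$ averages. They are independent $\mathcal N(0,\sigma^2/n_k)$ variables, independent of the copies of $X$. Their largest absolute value $Z_k$ satisfies $\mathbb EZ_k\le k\sigma/\sqrt{n_k}\le1/k$.

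*Exploration.* Since $n_k\ge4\sigma^2$, the walk continues past a point of value $u$ with probability at most
$$e^{-2(|u|-k)_+^2}\le e^{2k^2}e^{-u^2}.$$
Given a copy of $X$, its $j$-th point is therefore visited with probability at most $e^{2k^3}\exp(-\sum_{i<j}f(X_i)^2)$. The expected regret of step 2 is at most
$$k\,n_k\big(k|f^*|+e^{2k^3}\,\mathbb E\,\Gamma_f(X)\big)\le C_f\,b_k .$$
If round $T$ lies in episode $k+1$, then $T\ge k(b_1+\dots+b_{k+1})$. The expected regret of all exploration up to $T$ is thus at most $C_fT/k=o(T)$.

*Exploitation.* Let $\Delta_k$ be $f^*$ minus the best true value visited in episode $k$. Fix $\varepsilon>0$. By (S2), there is $L$ for which the event
$$N\le L,\qquad\max_j|f(X_j)|\le L,\qquad\max_jf(X_j)>f^*-\varepsilon$$
has probability $p>0$. If $k\ge L+1$ and $Z_k\le1$, any copy in this event is walked to its end. Hence
$$\mathbb P(\Delta_k>\varepsilon)\le(1-p)^k+1/k\to0 .$$

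Moreover $0\le\Delta_k\le f^*-f(X_1)$, where $X_1$ is the first point of the first copy. This upper bound has a fixed law, which is integrable by (S1). So the $\Delta_k$ are uniformly integrable and $\mathbb E\Delta_k\to0$.

Each round of step 3 has regret at most $\Delta_k+2Z_k$, whose mean is finite and tends to zero. Episode lengths are deterministic, so the expected regret of all exploitation up to $T$ is $o(T)$. ∎

## C Proof of Theorem 2

Part (ii) follows from Lemmas 1 and 2 by contraposition.

For part (i), fix $f$ and $n$, and put $m=\sup_{\mathcal X_n}f$. Constants below do not depend on $H$. The finitely many epochs with $N_H<n$ contribute a constant, so consider an epoch with $N_H\ge n$.

Give each copy its own seed and noise sequence. Its whole run is then defined in advance, and the runs are independent. This does not change the law of Algorithm 2. Let $S_c(t)$ be the sum of the first $t$ observations of copy $c$, and let $\beta_c$ be its bonus. For the three copies of $A_n$, whose bonus is $\beta=\varphi(H)/n^2$, define
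$$D_c=\sup_{t\ge1}\Big(m-\frac{S_c(t)+\beta}{t}\Big)_+,\qquad D=\min_cD_c .$$

**Bounding the regret by $D$.** In every round, some index is at least $m-D$. So any copy $c$ that is selected after making $t$ queries satisfies
$$tm-S_c(t)\le\beta_c+tD .$$
This also holds for $t=0$. Fix $h\le H$. Apply the inequality at each copy's last selection within the first $h$ rounds of the epoch, and account for that last observation separately. The bonuses sum to at most $5\varphi(H)$, and $|f|\le C_fG_j$ on $\mathcal X_j$. Therefore
$$\sum_{s\le h}(m-y_s)\le5\varphi(H)+HD+3\sum_{j\le N_H}\Big(|m|+C_fG_j+\max_{s\le H}|\epsilon_s|\Big).\tag{2}$$
The mean of the left side is the expected regret against $\mathcal X_n$ over these rounds. By the choice of $N_H$, the last term has mean $O(H^{1/4}\sqrt{\log2H})=O(\varphi(H))$.

**Bounding $D$.** For a copy $c$ of $A_n$ and real $t>0$, let $V(t)$ be the maximum of $sm-S_c(s)$ over integers $0\le s\le t$. The regret of $A_n$ against $\mathcal X_n$ is nondecreasing in time. By Doob's inequality, the largest absolute partial sum of the noise has mean at most $2\sigma\sqrt t$. Also $V(t)=0$ for $t<1$. Hence $\mathbb EV(t)\le C\varphi(t)$ for all $t>0$.

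If $D_c>u>0$, then $tm-S_c(t)>\beta+ut$ for some $t$. For the least $i\ge0$ with $t\le2^i\beta/u$, this gives $V(2^i\beta/u)>2^{i-1}\beta$. Markov's inequality and $\varphi(2^it)\le2^{ai}\varphi(t)$ yield
$$\mathbb P(D_c>u)\le\sum_{i\ge0}\frac{C\varphi(2^i\beta/u)}{2^{i-1}\beta}\le C'\,\frac{\varphi(\beta/u)}{\beta}.$$

Take $u=w\beta/H$ with $w\ge1$. Since $\varphi(H/w)\le\varphi(H)/\sqrt w$, the right side is at most $C'n^2w^{-1/2}$. This tail is not integrable, but its cube is. The three copies are independent, so
$$H\,\mathbb ED\le\beta\Big(1+(C'n^2)^3\int_1^\infty w^{-3/2}\,dw\Big)=O(\varphi(H)).$$

By (2), every initial segment of the epoch has expected regret at most $O(\varphi(H))$ against $\mathcal X_n$. The epochs begun by round $T$ have $H\le T$, and $\varphi(H)\le\varphi(T)\sqrt{H/T}$. Their contributions sum to $O(\varphi(T))$. ∎

## D Proof of Theorem 3

**Part (i).** Condition on a sieve that covers $f$, with $v(f)\in K_{m_0}$. At most $k$ indices are admitted before episode $k$. By Chebyshev's inequality, some confidence interval of that episode is wrong with probability at most $k^{-2}$. Almost surely, only finitely many episodes contain a wrong interval. We work on this event.

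If $m\ge m_0$ is admitted by a certificate in an episode with correct intervals, validity gives $|f(z_m)|\le M_m$. This accounts for all but finitely many admitted indices. So there is a finite random $C$ with $f^*-f(z_m)\le C(1+M_m)$ for every admitted $m$. Step 1 of episode $j$ then has regret at most $Cc_j$.

If round $T$ lies in episode $k+1$, then $T\ge k(c_1+\dots+c_{k+1})$. The regret of step 1 up to $T$ is therefore at most $CT/k=o(T)$.

Next, every index in $S_j$ is eventually admitted, by induction on $j$. Indeed, let $m\in S_{j+1}$. Lemma 3 gives a valid certificate for $m$ with $A\subseteq S_j$ and $f(z_i)\in I_i$. In all late episodes the indices of $A$ are admitted and their confidence intervals lie inside the $I_i$. This certificate is examined infinitely often, so $m$ is admitted.

In late episodes, the value of the point played in step 3 is within $2/k$ of the best value evaluated in step 1. Since $\sup_{m\in S(f)}f(z_m)=f^*$, it tends to $f^*$. So step 3 also has regret $o(T)$.

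**Part (ii).** We represent the noise as random rounding [14]. Let $W_t$ be $2\sigma$ times the length of a standard Gaussian vector in $\mathbb R^3$, and let $U_t$ be uniform on $[0,1]$, all independent. Let $y_t$ be the point of the lattice $W_t(\mathbb Z+U_t)$ nearest to $f(x_t)$.

Given the past and $W_t$, the error $y_t-f(x_t)$ is uniform on $[-W_t/2,W_t/2]$. One coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence, given the past, the error is $\mathcal N(0,\sigma^2)$, and the run has law $\mathbb P_f$. Ties have probability zero.

Fix the seed and all the $(W_t,U_t)$. Each possible history is now a finite string of integers, which name the lattice points observed. Number these strings $m=1,2,\dots$ and regard them as the nodes of a tree. Let $z_m$ be the query made after history $m$, and let $t(m)$ be the round of that query.

Each $u\in\mathbb R^{\mathbb N}$ determines a branch. Start at the empty history. From node $m$, move to the child that names the point of lattice $t(m)$ nearest to $u_m$, and stop if there is a tie. Define
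$$K_n=\{u:\ |u_m|\le n\,t(m)\text{ for every node }m\text{ on the branch of }u\}.$$
That a node lies on the branch of $u$ is an open condition on the coordinates of its ancestors. So the $K_n$ are closed, and they increase with $n$. Membership in $K_n$ is jointly Borel in $u$ and the lattices. The sets $\{K_n\cap O\ne\emptyset\}$ are thus projections of Borel sets, and are events in the completed probability space. We have defined a random sieve that does not depend on $f$.

Almost surely, the branch of $v(f)$ is the run of the algorithm on $f$. Suppose this run has $R_T=o(T)$. Then $|f(x_t)|=O(t)$, so $v(f)\in K_n$ for some $n$. Also $\sup_tf(x_t)=f^*$.

Let $m$ be a node of this branch. Take a sequence in $K_m$ that converges to $v(f)$ at the ancestors of $m$. Its terms eventually have $m$ on their branch, and then their $m$-th coordinate is at most $m\,t(m)$ in absolute value. So $m$ is foreseeable from its ancestors. By induction the whole branch lies in $S(f)$, and the sieve covers $f$. ∎

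## E Proof of Theorem 4

Let $\chi$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. For positive numbers $a_j$, the function
$$f(x)=-\sum_{j\ge1}a_j\,\chi(|x|-j)$$
is smooth and concave, with $f^*=f(0)=0$. We choose the $a_j$ in order.

Let $\tau_j$ be the first round with $|x_t|>j$. The law of $(\tau_j,x_{\tau_j})$ depends only on the restriction of $f$ to $B_j$, and hence only on $a_1,\dots,a_{j-1}$. Some smooth compactly supported function has the same restriction and is positive somewhere. On that function the algorithm leaves $B_j$ almost surely. Hence $\tau_j<\infty$ almost surely under $f$ too.

We can therefore choose $a_j$ so large that
$$\mathbb P_f\big(a_j\,\chi(|x_{\tau_j}|-j)\ge j\,\varphi(\tau_j)\big)\ge1-2^{-j}.$$
By Borel–Cantelli, almost surely $R_{\tau_j}\ge j\,\varphi(\tau_j)$ for all large $j$. Since $\tau_j\to\infty$, the theorem follows. ∎

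## F Proof of Corollary 2

In all sieves below, $(z_m)$ enumerates $\mathbb Q^d$. We say that $S(f)$ *fills* a ball if it contains the indices of all rational points of that ball.

**Classes with an envelope.** A single point with a positive density that integrates $G(|x|)$ is a scout. For the sieve, take
$$K_m=\{u:|u_i|\le mG(|z_i|)\text{ for all }i\}.$$
Every index is foreseeable from $\emptyset$, so every $f$ in the class is covered. If $\rho\le1$, Grönwall's inequality along rays gives $|f(x)|\le Ce^{C|x|}$ for each $f\in\mathcal F_\rho$. So $e^{r^2}$ is an envelope for $\mathcal F_\rho$.

**The negative entries.** Fix $\rho>1$. Let $\mathcal C$ consist of the smooth concave members of $\mathcal F_\rho$ that attain their maximum. The functions $-|x-x_0|^2$ show that $\mathcal C$ satisfies (U).

Given positive numbers $M_1,M_2,\dots$, choose a smooth nonincreasing $\zeta:[0,\infty)\to(0,1]$ that equals $1$ near zero and satisfies $|\zeta'|\le2$ and $\zeta(n)\le(1+M_n)^{1-\rho}$. Put
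$$w=\zeta^{-1/(\rho-1)}-1,\qquad g(x)=-\int_0^{|x|}w(r)\,dr .$$
Then $w(n)\ge M_n$ and $0\le w'\le\frac{2}{\rho-1}(1+w)^\rho$. The Hessian of $g$ has eigenvalue $-w'(|x|)$ in the radial direction and $-w(|x|)/|x|$ in the others. So $g\in\mathcal C$, and $|g(x)|\ge M_n$ whenever $|x|\ge n+1$.

The $M_n$ were arbitrary. Hence $\mathcal C$ satisfies (W) and has no envelope, and Theorem 2(ii) applies. Every class marked "no" in expectation contains such a $\mathcal C$. The two almost-sure entries marked "no" follow from Theorem 4 with $\varphi(T)=T$.

**$\mathcal F_\rho$, almost surely.** Let $\mathcal G_m$ consist of the $C^2$ functions $g$ for which some integer $1\le n\le m$ satisfies
$$\|\nabla^2g\|\le n(1+|\nabla g|)^n\ \text{ on }\mathbb R^d,\qquad|g|+|\nabla g|\le m\ \text{ on }B_n .$$
These classes increase, and their union contains every $\mathcal F_\rho$. Let $K_m$ be the closure of $v(\mathcal G_m)$, and fix $f\in\mathcal F_\rho$. Clearly $S(f)$ fills $B_1$.

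Suppose $S(f)$ fills $B_r$, where $r\ge1$. Put
$$J=1+\max_{B_r}|\nabla f|,\qquad\eta=\frac1{(r+1)(J+2)^{r+1}} .$$
Let $g_k\in\mathcal G_m$ converge to $f$ at the rational points of $B_r$. We show that the $g_k$ are uniformly bounded on $B_{r+\eta}$. Splitting into finitely many subsequences, we may assume that they share one value of $n$. If $n\ge r+1$ there is nothing to prove, so let $n<r+1$.

Suppose the gradients $\nabla g_k$ are uniformly bounded on $B_s$, where $1\le s\le r$. This holds for $s=1$. The sequence is then bounded in $C^2(B_s)$, so by Arzelà–Ascoli it converges to $f$ in $C^1(B_s)$. Hence $|\nabla g_k|\le J$ on $B_s$ for large $k$. Wherever $|\nabla g_k|\le J+1$, the Hessian has norm at most $1/\eta$. Following rays outwards gives $|\nabla g_k|\le J+1$ on $B_{s+\eta}$ for large $k$.

Finitely many such steps bound the gradients, and therefore the values, on $B_{r+\eta}$. So $S(f)$ fills $B_{r+\eta}$. Since $\eta$ is bounded below when $r$ is bounded, $S(f)$ fills every ball, and the sieve covers $f$.

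**Concave objectives, almost surely.** Now let $\mathcal G_m$ consist of the concave $g$ such that, for some integer $1\le n\le m$, $g$ has a maximiser in $B_n$ and $|g|\le m$ on $B_{n+2}$. Let $K_m$ be the closure of $v(\mathcal G_m)$. Fix a concave $f$ whose nearest maximiser has norm $D$. Then $f$ lies in some $\mathcal G_m$, and $S(f)$ fills $B_3$.

Suppose $S(f)$ fills $B_r$ for an integer $3\le r\le D$. Let $g_k\in\mathcal G_m$ converge to $f$ at the rational points of $B_r$, again with a common $n$.

Assume $n+2\le r$. The $g_k$ are concave and uniformly bounded on $B_{n+2}$, so they are equi-Lipschitz on $B_{n+1}$ and converge uniformly there. Hence $\max_{B_n}f=\max_{B_{n+1}}f$. So $f$ has a local, and therefore global, maximiser in $B_n$. This contradicts $n<D$.

Thus $n+2\ge r+1$, and the sequence is bounded on $B_{r+1}$. By induction, $S(f)$ fills a ball of radius greater than $D$, and the sieve covers $f$. ∎

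## G A Class That Needs Two-Point Scouts

Let $\mathcal F$ consist of the continuous $f:\mathbb R\to(-\infty,1]$ such that, for all $n\in\mathbb Z$,
$$\int_{2n}^{2n+1}|f|\le1,\qquad|f(x+1)|\le e^{f(x)^2}\ \text{ for }x\in[2n,2n+1].$$
Draw $n$ from a law of full support on $\mathbb Z$, and draw $X_1$ uniformly from $[2n,2n+1]$. The pair $(X_1,X_1+1)$ has expected cost at most $2$ and meets every open interval with positive probability. It is therefore a scout.

Suppose a single point with law $\mu$ were a scout. The class contains all continuous functions with values in $[0,1]$. So it satisfies (U), and $\mu$ has full support.

Let $J_n$ be the middle third of $[2n+1,2n+2]$. For any integer $M_n\ge1$, it contains an interval $J'_n$ of length $1/(3M_n)$ with $\mu(J'_n)\ge\mu(J_n)/M_n$. On $[2n,2n+1]$, let $f$ equal $-M_n$ on $J'_n-1$, return linearly to zero within distance $1/(3M_n)$, and vanish elsewhere. For $x$ in this interval, put $f(x+1)=1-e^{f(x)^2}$. Then $f\in\mathcal F$, while
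$$\int|f|\,d\mu\ge\sum_n\mu(J_n)\,\frac{e^{M_n^2}-1}{M_n}.$$
The sum is infinite when the $M_n$ are large enough, which contradicts (S1). ∎
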